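\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{LPT is Asymptotically Optimal among Value-Monotone Algorithms for Max-Min Number Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic algorithm that partitions numbers into $m$ subsets is value-monotone if raising an input number never lowers either the largest or the smallest subset sum. The Longest Processing Time algorithm (LPT) has this property, and its smallest sum is always more than $3/4$ of the optimum. This paper proves that no value-monotone algorithm, whatever its running time, guarantees more than $3/4+1/(4m-4)$. Hence the constant $3/4$ is the best possible, although without monotonicity the problem has an approximation scheme. For minimizing the ratio of the largest sum to the smallest, the factor $7/5$ of LPT is exactly optimal among value-monotone algorithms for every $m\geq 3$. For minimizing the largest sum, no value-monotone algorithm beats $5/4$ when $m\geq 5$.
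\end{abstract}

\section{Introduction}
An instance of \emph{number partitioning} consists of a sequence $\x$ of positive integers, which must be split into $m$ subsets with similar sums. One may wish to maximize the smallest sum, to minimize the largest sum, or to minimize the \emph{imbalance} --- the largest sum divided by the smallest. Each of these objectives has a polynomial-time approximation scheme \citep{woeginger1997,hochbaum1987,lipton2004}.

Accuracy is not the only concern. \citet{graham1966,graham1969} studied scheduling \emph{anomalies}, in which shortening the jobs lengthens the schedule. \citet{segal2021} asked which number-partitioning algorithms are free of anomalies, in the following sense.

\begin{definition}
A number-partitioning algorithm is \emph{value-monotone} if, whenever $\x\geq\y$ coordinate-wise, its largest sum on $\x$ is at least its largest sum on $\y$, and its smallest sum on $\x$ is at least its smallest sum on $\y$.
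\end{definition}

He proved that this property holds for \emph{Longest Processing Time first} (LPT), the greedy algorithm that scans the numbers in descending order and adds each to a subset with the least current sum. It fails for MultiFit \citep{coffman1978}, which has a better guarantee for the largest sum. Are anomalies a flaw of particular algorithms, or are they the price of improving on LPT? A small example shows that there is some price to pay.

\begin{example}[Exact algorithms have anomalies]
\label{exm:exact}
Let $m=3$ and consider the inputs
\begin{align*}
\x=(6,6,6,4,4,4),\qquad \y=(9,6,6,4,4,4),\qquad \z=(12,6,6,4,4,4).
\end{align*}
Suppose a value-monotone algorithm splits $\x$ into three subsets of sum $10$. On $\y$ its smallest sum is still at least $10$. So the $9$ is not alone, and the largest sum is at least $13$. Then on $\z$ the algorithm cannot return the optimal partition $(12),(6+6),(4+4+4)$.
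\qed
\end{example}

To measure the price, fix $m$ and consider inputs with at least $m$ numbers. The \emph{max-min ratio} of an algorithm is the infimum, over these inputs, of its smallest sum divided by the best possible smallest sum. Its \emph{min-max ratio} and \emph{imbalance ratio} are the corresponding suprema for the other two objectives. All algorithms in this paper are deterministic.

\citet{deuermeyer1982} proved that the max-min ratio of LPT is at least $3/4$, and \citet{csirik1992} proved that it is exactly
\begin{align*}
\frac{3m-1}{4m-2}=\frac34+\frac{1}{8m-4}.
\end{align*}
The main result is that no value-monotone algorithm improves the constant $3/4$.

\begin{theorem}
\label{thm:maxmin}
Let $m\geq3$ and $\mu:=\lceil m/2\rceil$. The max-min ratio of every value-monotone algorithm is at most
\begin{align*}
\frac{3\mu-1}{4\mu-2}\leq \frac34+\frac{1}{4m-4}.
\end{align*}
Hence the best max-min ratio of a value-monotone algorithm is $3/4+\Theta(1/m)$.
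\end{theorem}

The imbalance ratio of LPT is at most $7/5$ \citep{coffman1984}. A short argument, based on Example \ref{exm:exact}, shows that here LPT is exactly optimal.

\begin{theorem}
\label{thm:imbalance}
For every $m\geq3$, the imbalance ratio of every value-monotone algorithm is at least $7/5$.
\end{theorem}

The min-max ratio of LPT is $4/3-1/(3m)$ \citep{graham1969}. For this objective the bound proved here does not match LPT, but it rules out a value-monotone approximation scheme.

\begin{theorem}
\label{thm:minmax}
The min-max ratio of every value-monotone algorithm is at least $7/6$ for $m=3$, at least $11/9$ for $m=4$, and at least $5/4$ for all $m\geq5$.
\end{theorem}

These theorems need no complexity assumption. An ``algorithm'' may be any map from inputs to partitions; it may depend on the order of the numbers and on their scale. Moreover, both monotonicity and the approximation guarantee are used only on inputs of exactly $2m$ numbers.

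Both halves of the definition are needed, since an exact algorithm is monotone in the sum that it optimizes. The assumption $m\geq3$ is needed too: for $m=2$ one partition optimizes both sums, so an exact algorithm is value-monotone.

The difficulty in proving Theorem \ref{thm:maxmin} is that value-monotonicity constrains only two of the $m$ sums, and the algorithm may rearrange the other subsets freely. The proof first shows that the two constrained sums can be taken to be continuous in the input. It then deforms simple inputs, in stages, into the worst-case input of LPT. An algorithm with max-min ratio above $3/4$ is forced to imitate LPT in every stage, so it ends up making the same mistake as LPT.

\textbf{Section \ref{sec:price}} contains the proofs. \textbf{Section \ref{sec:related}} compares the results with those known for other monotonicity properties.

\section{The Price of Value Monotonicity}
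\label{sec:price}
Throughout this section, $m\geq3$ is fixed, $A$ is a value-monotone algorithm, and every input has $2m$ numbers. A \emph{partition} divides the $2m$ positions into $m$ possibly empty subsets, so the same partition can be evaluated on different inputs. Denote $[k]:=\{1,\ldots,k\}$, with $[0]=\emptyset$.

\subsection{Imbalance}
\begin{proof}[Proof of Theorem \ref{thm:imbalance}]
Consider three inputs $\x\leq\y\leq\z$. In each of them the last $m$ numbers equal $4$. The first $m$ numbers are, respectively,
\begin{align*}
(6,6,6,6,\ldots,6),\qquad (9,6,6,6,\ldots,6),\qquad (12,6,6,8,\ldots,8).
\end{align*}
Input $\x$ has a partition with all sums $10$. All its numbers are even, so any partition with unequal sums has imbalance at least $12/8>7/5$. It can therefore be assumed that all sums of $A$ on $\x$ are $10$. As in Example \ref{exm:exact}, the largest sum of $A$ on $\y$, and hence on $\z$, is at least $13$.

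The numbers in $\z$ are even and their total is $12m$. So the largest sum of $A$ on $\z$ is at least $14$, and its smallest sum is at most $10$. But $(12)$, $(6+6)$, $(4+4+4)$ and $m-3$ copies of $(8+4)$ form a partition with imbalance $1$.
\end{proof}

\subsection{Continuity}
The other two theorems use the behavior of $A$ on large multiples of an input.

\begin{lemma}
\label{lem:limit}
There are functions $f,g:\mathbb{R}_{>0}^{2m}\to\mathbb{R}_{\geq0}$ such that:
\begin{itemize}
\item[(a)] Both are continuous, weakly increasing in each coordinate, and homogeneous: $f(t\x)=tf(\x)$ and $g(t\x)=tg(\x)$ for all $t>0$.
\item[(b)] Every $\x$ has a partition with largest sum $f(\x)$ and smallest sum $g(\x)$. Such a partition is called a \emph{witness} for $\x$.
\item[(c)] If $\y$ is sufficiently close to $\x$, then every witness for $\y$ is a witness for $\x$.
\item[(d)] The min-max guarantee of $A$ holds for $f$, and the max-min guarantee of $A$ holds for $g$.
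\end{itemize}
\end{lemma}
\begin{proof}
Let $\x$ be an integer input with total $s$. For an integer $t\geq1$, let $\phi_t$ be the largest sum of $A$ on $t\x$, divided by $t$. It is an integer between $0$ and $s$. Value-monotonicity gives $(t+1)\phi_{t+1}\geq t\phi_t$, so for $t\geq s$,
\begin{align*}
\phi_{t+1}\geq \phi_t-\frac{\phi_t}{t+1}>\phi_t-1.
\end{align*}
Thus $\phi_t$ is eventually weakly increasing, and therefore eventually constant. Let $f(\x)$ be this constant. Define $g(\x)$ in the same way from the smallest sums.

For large $t$, the output of $A$ on $t\x$ is a witness for $\x$, and it satisfies the guarantees of $A$. Both functions are weakly increasing, and are homogeneous for positive integer multipliers. Extend them to rational inputs by homogeneity.

If $\x,\y,\delta$ are rational, $0<\delta<1$, and $(1-\delta)\x\leq\y\leq(1+\delta)\x$, then monotonicity and homogeneity give $|f(\y)-f(\x)|\leq\delta f(\x)$, and similarly for $g$. So both functions are uniformly continuous on the rational points of any compact box in $\mathbb{R}_{>0}^{2m}$. Their continuous extensions satisfy (a). They satisfy (d) since the optimal values are continuous too.

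The set of inputs for which a fixed partition is a witness is closed. These finitely many closed sets cover the rational inputs, so they cover all inputs; this is (b). Each $\x$ has a neighborhood that avoids those closed sets that do not contain $\x$; this is (c).
\end{proof}

From now on, inputs may be real. The next lemma describes the effect of changing a single number. Its main point is that this number cannot push up the largest and the smallest sum at the same time.

\begin{lemma}
\label{lem:one}
Fix all numbers in the input except one, $z$, and write $f(z),g(z)$ for the resulting functions. Suppose all the fixed numbers are at least $c>0$.
\begin{itemize}
\item[(a)] Every compact interval of positive values of $z$ can be cut into finitely many subintervals, called \emph{pieces}, with the following properties. On each piece, one partition is a witness throughout, and $f,g$ are affine with slopes $0$ or $1$. If $f$ (or $g$) has slope $1$, then it equals the sum of the subset containing $z$. The two slopes are not both $1$.

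In particular, raising $z$ by $\epsilon$ raises $f+g$ by at most $\epsilon$.
\item[(b)] If $z<\lambda\leq g(z)$, then $f(\lambda)\geq\lambda+c$.
\item[(c)] If $g(1)\leq1<g(1+c)$ and $f(1)\leq1+c$, then $f(1+c)\leq1+c$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each subset sum is an affine function of $z$, with slope $1$ if the subset contains $z$ and slope $0$ otherwise. Cut the interval wherever two distinct such functions meet. Inside a piece their order is fixed, and by continuity each of $f,g$ coincides with one of them. So a witness for one interior point is a witness for the whole piece. If $f$ has slope $1$, then at interior points every subset with sum $f(z)$ contains $z$; the same holds for $g$. If both had slope $1$, then $f(z)=g(z)$, and all $m$ subsets of the witness would contain $z$, which is impossible.

(b) For $z'\in[z,\lambda)$, we have $g(z')\geq\lambda>z'$. So in a witness, $z'$ shares its subset with another number, and $f(z')\geq z'+c$. Let $z'\to\lambda$.

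(c) Cut $[1,1+c]$ into pieces, and let $[z_0,z_1]$ be the first piece on which $g$ has slope $1$. By (a), $z_0\leq g(z_0)=g(1)\leq1$, so $z_0=1$. On this piece $f$ is constant, so $f(z_1)\leq1+c$.

Suppose $f(1+c)>1+c$, and let $z^*$ be the last point with $f(z^*)\leq1+c$. Then $1<z_1\leq z^*<1+c$. For $z$ slightly above $z^*$, the slope of $f$ is $1$ and $f(z)>1+c>z$. So the subset containing $z$ contains another number, and $f(z)\geq z+c$. By continuity $f(z^*)\geq z^*+c>1+c$, a contradiction.
\end{proof}

Continuity also makes it possible to carry a witness from one input to another.

\begin{lemma}
\label{lem:carry}
Let $C$ be a connected set of inputs, and let $P$ be a witness for some point of $C$. Suppose that, whenever $P$ is a witness for $\x\in C$, every witness for $\x$ has the same multiset of sums as $P$ at all points of $C$. Then $P$ is a witness for all points of $C$.
\end{lemma}
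\begin{proof}
The set of points of $C$ for which $P$ is a witness is nonempty and closed in $C$. By the assumption and Lemma \ref{lem:limit}(c), it is also open in $C$.
\end{proof}

\subsection{Pairs with Equal Sums}
An input $\x$ is called \emph{balanced} if $f(\x)=g(\x)$. The following lemma shows that a moderately accurate value-monotone algorithm must be exact, in the limit, on a large family of inputs.

\begin{lemma}
\label{lem:pairs}
Suppose $A$ has max-min ratio above $3/4$, or min-max ratio below $5/4$. Then every input that can be split into $m$ pairs with equal sums is balanced.
\end{lemma}
\begin{proof}
Fix an arbitrary naming $a_1,b_1,\ldots,a_m,b_m$ of the positions, and let $P$ be the partition into the pairs $(a_j,b_j)$. By homogeneity and continuity, it is enough to handle inputs with $a_j=1-b_j$ for all $j$ and $1/2>b_1>\cdots>b_m>0$.

\textbf{Step \#1: Two kinds of pairs.}
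Fix $i\in\{0,\ldots,m-1\}$. For $b\in(0,1/2)$, consider the input whose first $i$ pairs are $(1/2,1/2)$ and whose other pairs are $(1-b,b)$. For $b=1/4$, all subset sums are multiples of $1/4$. Either guarantee then forces all sums of a witness to be $1$, so $P$ is a witness.

For any $b\in(0,1/2)$, all numbers are below $1$. So a partition with all sums $1$ has at least two, and hence exactly two, numbers in each subset. It must match $1/2$ with $1/2$, and $b$ with $1-b$. By Lemma \ref{lem:carry}, all these inputs are balanced.

\textbf{Step \#2: Adding another kind.}
The following claim is proved by induction on $i\in[m]$: every input with $a_j=1-b_j$ for all $j$ and
\begin{align*}
1/2>b_1>\cdots>b_i=b_{i+1}=\cdots=b_m>0
\end{align*}
is balanced. Step \#1 covers $i=1$, and the case $i=m$ proves the lemma.

Suppose the claim holds for some $i<m$. Let $C$ be the set of inputs in which $a_j+b_j=1$ for $j<i$, pair $i$ is $(p,q)$, and all later pairs are $(p',q')$, where
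\begin{gather*}
0<q'<q<b_{i-1}<\cdots<b_1<1/2<a_1<\cdots<a_{i-1}<p<p'<1,
\\
p+q\geq1,\qquad p'+q'\geq1.
\end{gather*}
(For $i=1$ the terms $a_j,b_j$ are absent.) The set $C$ is convex, and contains all inputs in the claim for $i+1$. So it is enough to show that $P$ is a witness throughout $C$.

Consider any partition whose sums at some point of $C$ are all at least $1$. Each of its subsets has exactly two numbers. Two $b$'s sum to less than $1$, so each subset has one $a$ and one $b$. For $j=1,\ldots,i-1$ in turn, the only remaining partner large enough for $a_j$ is $b_j$. Hence there are two options:
\begin{itemize}
\item The number $q$ is matched with $p$. Then the partition has the same sums as $P$ throughout $C$.
\item The number $q$ is matched with a copy of $p'$. Then the partition has a sum $p'+q$, which is larger than every sum of $P$.
\end{itemize}
If $P$ is a witness for a point of $C$, then all witnesses for this point have all sums at least $1$, and the second option is impossible. By Lemma \ref{lem:carry}, it remains to find one such point.

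Take $\x\in C$ with $p=3/5$, $p'=4/5$, $q'=2/5$ and $2/5<q<b_{i-1}<\cdots<b_1<1/2$. Lowering pairs $i,\ldots,m$ to $(3/5,2/5)$ gives an input that is balanced by the induction assumption, so $g(\x)\geq1$. Raising pairs $1,\ldots,i$ of $\x$ to $(3/5,3/5)$ gives $6/5$ times an input from Step \#1, so $f(\x)\leq6/5<p'+q$. Therefore a witness for $\x$ follows the first option, and $P$ is a witness for $\x$.
\end{proof}

\subsection{The Largest Sum}
\begin{proof}[Proof of Theorem \ref{thm:minmax}]
It can be assumed that the min-max ratio is below $5/4$. Start from an input made of $m$ pairs of sum $\lambda$, whose smallest number is $c$. By Lemma \ref{lem:pairs}, $g=\lambda$. Raise one largest number to $\lambda$. By Lemma \ref{lem:one}(b), now $f\geq\lambda+c$. The pairs are chosen as follows, adapting the tight examples of \citet{graham1969}.
\begin{itemize}
\item For $m=3$, take three pairs $(3,2)$. After the raise $f\geq7$, while the partition $(5),(3+3),(2+2+2)$ has largest sum $6$.
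\item For $m=4$, take three pairs $(5,3)$ and one pair $(4,4)$. After the raise $f\geq11$, while $(8),(5+4),(5+4),(3+3+3)$ has largest sum $9$.
\item For $m\geq5$, take $m-2$ pairs $(7,4)$ and two pairs $(6,5)$. After the raise $f\geq15$, while $(11),(7+5),(7+5),(6+6),(4+4+4)$, together with $m-5$ copies of $(7+4)$, has largest sum $12$.\qedhere
\end{itemize}
\end{proof}

\subsection{The Smallest Sum}
Suppose the max-min ratio of $A$ is above $3/4$, since otherwise Theorem \ref{thm:maxmin} holds trivially. Name the positions $a_1,b_1,\ldots,a_m,b_m$. Fix a number $c$ with $1/3<c<1/2$, and let $T:=1+c$.

For $0\leq k\leq m/2$, let $B_k$ be the set of vectors $\bb=(b_1,\ldots,b_m)$ with
\begin{align*}
1/2\geq b_1\geq\cdots\geq b_{m-k}\geq c,\qquad b_i=c~\text{ for all } i>m-k.
\end{align*}
Note that $B_0\supseteq B_1\supseteq\cdots$. Given $\bb\in B_k$, a set $L\subseteq[m-k]$ and a number $\epsilon\in[0,c]$, define the input $\x_k(L,\epsilon)$ by completing $\bb$ with
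\begin{align*}
a_i:=
\begin{cases}
1-b_i & \text{if } i\in L \quad\text{(pair $i$ is \emph{low})},\\
1+\epsilon-b_i & \text{if } i\in[m-k]\setminus L \quad\text{(pair $i$ is \emph{high})},\\
T & \text{if } i>m-k \quad\text{($a_i$ is a \emph{giant})}.
\end{cases}
\end{align*}
The dependence on $\bb$ is suppressed. All numbers in this input are at least $c$. For fixed $\bb$, the input weakly increases with $k$ and with $\epsilon$, and weakly decreases with $L$. By Lemma \ref{lem:pairs},
\begin{align}
\label{eq:base}
g(\x_0(\emptyset,\epsilon))=1+\epsilon,
\qquad\text{so}\qquad
g(\x_k(L,\epsilon))\geq g(\x_0(\emptyset,0))=1.
\end{align}

The input $\x_k([k],c)$ has a partition with all sums $T$: each giant is alone, each high pair is a subset, and each of the $k$ low pairs gets one of the $k$ copies of $c$ left by the giants. The next lemma says that the algorithm must attain these sums. It also says that, with one more low pair, the algorithm cannot do better than leaving a low pair without a copy of $c$.

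\begin{lemma}
\label{lem:main}
For every $\bb\in B_k$:
\begin{itemize}
\item[$(F_k)$] If $2k\leq m$, then $f(\x_k([k],c))\leq T$.
\item[$(G_k)$] If $2k+1\leq m$, then $g(\x_k([k+1],c))\leq 1$.
\end{itemize}
\end{lemma}
\begin{proof}
The statements are proved in the order $F_0,G_0,F_1,G_1,\ldots$, each for all admissible $\bb$. Statement $F_0$ follows from Lemma \ref{lem:pairs}.

\textbf{Step \#1: $F_k$ and $G_k$ imply $F_{k+1}$.}
Let $2k+2\leq m$ and $\bb\in B_{k+1}$. In $\x_k([k+1],c)$, pair $m-k$ is high and $b_{m-k}=c$, so $a_{m-k}=1$. At this input, $g\leq1$ by $G_k$, and $f\leq T$ by $F_k$ and monotonicity. Raising $a_{m-k}$ to $T$ gives $\x_{k+1}([k+1],c)$. This input has a partition with all sums $T$, so the approximation guarantee gives $g>3T/4>1$ there. By Lemma \ref{lem:one}(c), $f$ is still at most $T$.

\medskip
The remaining steps derive $G_k$ from $F_0,\ldots,F_k$, where $2k+1\leq m$. The plan is to show that each of the first $k$ low pairs can be placed in a largest subset. This prevents a smallest subset from splitting any of these pairs.

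\textbf{Step \#2: Raising any one low pair pushes $f$ above $T$.}
Fix $\bb\in B_k$ and $0<\epsilon<c$. For $0\leq j\leq k$ and $L\subseteq[k]$, write
\begin{align*}
f_j(L):=f(\x_j(L,\epsilon)),\qquad g_j(L):=g(\x_j(L,\epsilon)).
\end{align*}
Three inequalities are used:
\begin{align}
f_j([j])&\leq T, \label{eq:upper}\\
f_j(L\cup\{i\})+g_j(L\cup\{i\})&\geq f_j(L)+g_j(L)-\epsilon &&\text{for } i\in[k], \label{eq:lip}\\
f_{j+1}(L)&\geq\min\{g_j(L),T\}+c &&\text{for } j<k. \label{eq:push}
\end{align}
Inequality \eqref{eq:upper} follows from $F_j$ and monotonicity, and \eqref{eq:lip} follows from Lemma \ref{lem:one}(a). For \eqref{eq:push}, let $\lambda:=\min\{g_j(L),T\}$. In $\x_j(L,\epsilon)$ we have $a_{m-j}=1+\epsilon-c<1\leq\lambda$, using \eqref{eq:base}. By Lemma \ref{lem:one}(b), raising $a_{m-j}$ to $\lambda$ makes $f$ at least $\lambda+c$. Raising it further to $T$ gives $\x_{j+1}(L,\epsilon)$.

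The first claim is that
\begin{align}
\label{eq:claim1}
g_j([j])\geq1+\epsilon\qquad\text{for all } 0\leq j\leq k.
\end{align}
For $j=0$ this is \eqref{eq:base}. Suppose it holds for some $j<k$. Then $g_{j+1}([j])\geq1+\epsilon$ by monotonicity, and $f_{j+1}([j])\geq T+\epsilon$ by \eqref{eq:push}. By \eqref{eq:lip},
\begin{align*}
f_{j+1}([j+1])+g_{j+1}([j+1])\geq T+1+\epsilon.
\end{align*}
Together with \eqref{eq:upper}, this gives \eqref{eq:claim1} for $j+1$.

The second claim is that
\begin{align}
\label{eq:claim2}
f_j([j]\setminus\{u\})>T\qquad\text{for all } 1\leq u\leq j\leq k.
\end{align}
Fix $u$ and use induction on $j$. For $j=u$, \eqref{eq:push} and \eqref{eq:claim1} give $f_u([u-1])\geq T+\epsilon$. Suppose the claim holds for some $j<k$, and let $L:=[j]\setminus\{u\}$ and $L':=L\cup\{j+1\}$. Then $f_j(L)>T$ and $g_j(L)\geq g_j([j])\geq1+\epsilon$. By \eqref{eq:lip},
\begin{align*}
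f_j(L')+g_j(L')>T+1.
\end{align*}
If $f_j(L')>T$, then $f_{j+1}(L')>T$ by monotonicity. Otherwise $g_j(L')>1$, and $f_{j+1}(L')>T$ by \eqref{eq:push}. This proves \eqref{eq:claim2}.

\textbf{Step \#3: A witness for each of the first $k$ low pairs.}
Let $\x:=\x_k([k+1],c)$ be the input in $G_k$, and let $u\in[k]$. This step shows that $\x$ has a witness in which the subset containing $a_u$ has sum $T$.

Starting from $\x$, raise $a_{k+1}$ by $\epsilon\in(0,c)$. The result is at most $\x_k([k],c)$, so $f\leq T$ by $F_k$. Next, raise $a_u$ by $\epsilon$. The result is at least $\x_k([k]\setminus\{u\},\epsilon)$, so $f>T$ by \eqref{eq:claim2}. By Lemma \ref{lem:one}(a), some input $\y$ met during the second raise has a witness in which the subset containing $a_u$ has sum $f(\y)\in(T,T+\epsilon]$.

At $\x$, the sum of this subset is within $2\epsilon$ of $T$. Since $\x$ has finitely many subset sums, for sufficiently small $\epsilon$ this sum is exactly $T$. For sufficiently small $\epsilon$, the partition is also a witness for $\x$, by Lemma \ref{lem:limit}(c).

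\textbf{Step \#4: $g(\x)$ is never in the interval $(1,3c)$.}
Now let $\bb$ vary in $B_k$, which is a full-dimensional simplex in the coordinates $b_1,\ldots,b_{m-k}$. Each subset sum of $\x$ is an affine function of these coordinates. Consider the finite family consisting of these functions and the constant $T$. Call $\bb$ \emph{generic} if distinct functions in the family take distinct values at $\bb$. The generic points are dense in $B_k$. For $u\in[k]$, the coefficient of $b_u$ in a subset sum is zero exactly when the subset contains both or neither of $a_u,b_u$.

Let $\bb$ be generic, let $S$ be a subset with sum $g(\x)$, and let $u\in[k]$. In the witness from Step \#3, the subset containing $a_u$ has sum $T$. By genericity its sum is the constant function $T$, so it contains $b_u$ too. The total of $\x$ is $mT-c$, so $g(\x)<T$. Hence a smallest subset of this witness is a different subset, and contains neither $a_u$ nor $b_u$. By genericity, its sum is the same function as the sum of $S$. It follows that, for every $u\in[k]$, the set $S$ contains both or neither of $a_u,b_u$.

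Suppose $g(\x)<3c$. Then $S$ has at most two numbers. It contains no giant, since $T>3c$. There are three cases.
\begin{itemize}
\item $S$ meets one of the first $k$ pairs. Then it equals this pair, and its sum is $1$.
\item $S$ contains the number $a_i$ of a high pair. Since $a_i=T-b_i\geq1/2+c>2c$, it contains nothing else. Its sum is $T-b_i\leq1$.
\item $S$ consists of at most two of the numbers $a_{k+1}\geq b_{k+1}\geq\cdots\geq b_m$. Its sum is at most $a_{k+1}+b_{k+1}=1$.
\end{itemize}
So $g(\x)\notin(1,3c)$ for generic $\bb$. By continuity, this holds for all $\bb\in B_k$.

\textbf{Step \#5: Proof of $G_k$.}
The set $B_k$ is connected, $g$ is continuous, and $3c>1$. By Step \#4, it is enough to find one $\bb\in B_k$ with $g(\x)\leq1$.

Take $b_1=\cdots=b_{m-k}=1/2$. Give weight $3$ to each of the $k$ giants. Give weight $2$ to each of the $m-2k-1$ numbers $a_i$ in the high pairs; these numbers are at most $1$. Give weight $1$ to each of the other $m+k+1$ numbers, which are at most $1/2$. The total weight is
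\begin{align*}
3k+2(m-2k-1)+(m+k+1)=3m-1.
\end{align*}
So every partition has a subset of weight at most $2$, and the sum of such a subset is at most $1$.
\end{proof}

It remains to choose an input on which $G_k$ is far from optimal. The input below is the standard tight example for LPT \citep{deuermeyer1982,csirik1992}, padded to $2m$ numbers.

\begin{proof}[Proof of Theorem \ref{thm:maxmin}]
Let $k:=\mu-1$ and $c:=\mu/(3\mu-1)$. Then $2k+1\leq m$ and $1/3<c<1/2$. For convenience, multiply all numbers by $3\mu-1$, so that $c$ becomes $\mu$ and $T$ becomes $4\mu-1$.

The $2\mu$ numbers
\begin{align*}
\mu,~\mu,~\mu+1,~\mu+1,~\ldots,~2\mu-1,~2\mu-1
\end{align*}
can be split into $\mu$ pairs of sum $3\mu-1$. Let these be the low pairs, with smaller members $b_1\geq\cdots\geq b_\mu$, and let $b_i:=\mu$ for $i>\mu$. The rest of the input $\x_k([k+1],c)$ consists of $\mu-1$ giants, $\mu-1$ copies of $\mu$ and, if $m$ is even, one high pair. By $G_k$ and homogeneity, $g\leq3\mu-1$ at this input.

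On the other hand, the input has the following partition into $m$ subsets:
\begin{itemize}
\item each giant alone, and the high pair if there is one, with sum $4\mu-1$;
\item the subset $(2\mu-1)+(2\mu-1)$, with sum $4\mu-2$;
\item for each $t\in\{\mu,\ldots,2\mu-2\}$, the subset $t+(3\mu-2-t)+\mu$, with sum $4\mu-2$.
\end{itemize}
By Lemma \ref{lem:limit}(d), the max-min ratio of $A$ is at most $(3\mu-1)/(4\mu-2)$. The last sentence of the theorem follows since LPT is value-monotone and has max-min ratio $(3m-1)/(4m-2)$.
\end{proof}

The barrier cannot be avoided by permitting arbitrarily small anomalies.

\begin{corollary}
\label{cor:size}
Let $m\geq3$, $\mu:=\lceil m/2\rceil$ and $\beta>(3\mu-1)/(4\mu-2)$. There is $\delta>0$, depending only on $m$ and $\beta$, with the following property. For every algorithm with max-min ratio at least $\beta$, some increase of the input lowers the largest or the smallest sum by at least a fraction $\delta$ of its value.
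\end{corollary}
\begin{proof}
Suppose that, for every $N$, some algorithm with max-min ratio at least $\beta$ is value-monotone on the inputs of $2m$ integers with total at most $N$. There are countably many inputs, and each has finitely many partitions. So a diagonal subsequence of these algorithms is eventually constant on every input of $2m$ integers. Its limit is value-monotone on these inputs and has max-min ratio at least $\beta$ on them, which is impossible by the proof of Theorem \ref{thm:maxmin}.

Hence there is an $N$ such that every algorithm with max-min ratio at least $\beta$ has an anomaly among inputs with total at most $N$. The sums are integers, so one can take $\delta:=1/N$.
\end{proof}

\section{Related Work: Other Monotonicity Properties}
\label{sec:related}
\citet{segal2021} proved more than value-monotonicity for LPT: when an input number grows, every entry of the sorted vector of sums weakly grows. The bounds above apply in particular to algorithms with this stronger property. So for the imbalance, and asymptotically for the smallest sum, controlling only the two extreme sums costs as much as controlling all of them.

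In truthful scheduling on machines with different speeds, the relevant property is \emph{speed-monotonicity}: a machine that becomes faster does not receive less work. This property is compatible with deterministic approximation schemes, both for the largest completion time \citep{christodoulou2013} and for the smallest \citep{epstein2016}. Theorems \ref{thm:maxmin} and \ref{thm:minmax} show that value-monotonicity is not, even on identical machines.

Monotonicity is also studied in the fair division of indivisible goods, usually with respect to adding goods or agents, or changing entitlements \citep{chakraborty2021}. A recent preprint \citep{preprint2027} proves impossibility results for such axioms combined with relaxations of envy-freeness, using agents with different valuations. In that language, Theorem \ref{thm:maxmin} concerns $m$ agents with one common additive valuation, and an increase in the value of an existing good. If no agent may lose from such an increase, then the fraction of the maximin share that can be guaranteed is $3/4+\Theta(1/m)$.

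\section{Future Work}
Several questions are left open by this paper.

\paragraph{1.} What is the best min-max ratio of a value-monotone algorithm? In particular, is the bound $5/4$ of Theorem \ref{thm:minmax} attained?

\paragraph{2.} What is the exact best max-min ratio for each fixed $m$? By Theorem \ref{thm:maxmin}, it lies between the ratios of LPT for $m$ subsets and for $\lceil m/2\rceil$ subsets. For $m=3$, these are $4/5$ and $5/6$.

\paragraph{3.} The proof of Corollary \ref{cor:size} gives no explicit $\delta$. How large must the anomalies of an algorithm with max-min ratio $\beta>3/4$ be when $m$ is large?

\paragraph{4.} Can a randomized algorithm guarantee a constant above $3/4$ for all $m$, if only the expectations of its largest and smallest sums must be monotone?

\end{document}
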